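\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\oAD}{\mathbf{AD}}
\newcommand{\oAA}{\mathbf{AA}}
\newcommand{\oAH}{\mathbf{AH}}
\newcommand{\oAP}{\mathbf{AP}}
\newcommand{\oEQ}{\mathbf{EQ}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Red}{Red}

\title{Deterministic Learning of Quantum Finite Automata\\ from Output Amplitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

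\begin{document}
\maketitle

\begin{abstract}
Qiu showed that measure-once and measure-many one-way quantum finite automata
(MO-1QFA and MM-1QFA) can be learned in polynomial time from an oracle that
reveals the entire state vector, and asked whether a weaker oracle suffices.
We give deterministic, exact, polynomial-time algorithms that use weaker oracles
and no equivalence queries. (1) From the amplitudes of the accepting states, we
learn an $n$-state MO-1QFA over a fixed number field as an MO-1QFA with at most
$2n$ states. From acceptance probabilities alone, we learn any MO-1QFA as a
weighted automaton. (2) From the amplitudes of the halting states, we learn any
MM-1QFA as an MM-1QFA on the same states. The main tool is an explicit test set
of polynomial size for all complex weighted automata with invertible transition
matrices. We also show that amplitudes cannot be replaced by probabilities when
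the output must be a quantum automaton. This is unconditional for MM-1QFA. For
MO-1QFA it holds under the learning with errors assumption, even if equivalence
queries are allowed.
\end{abstract}

\section{Introduction}

In \emph{model learning}, a learner reconstructs an unknown automaton by
questioning an oracle. Angluin \cite{Ang87} learned deterministic finite automata
in polynomial time from membership and equivalence queries, and her result was
extended to weighted automata over fields \cite{BV96,BBBKV00}. Rivest and
Schapire \cite{RS93} showed that a randomized learner needs no equivalence
queries if each letter permutes the states. Tzeng \cite{Tze92} learned
probabilistic automata from an oracle that reveals the distribution on the
states.

\emph{Quantum finite automata} (QFA) model quantum computation with a fixed
finite memory. The two basic one-way models are the measure-once automata
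(MO-1QFA) of Moore and Crutchfield \cite{MC00} and the measure-many automata
(MM-1QFA) of Kondacs and Watrous \cite{KW97}. Qiu \cite{Qiu24} proved that both
are learnable in deterministic polynomial time when the state set is known. His
$\oAD$ oracle returns every amplitude of the state reached on a word, so no part
of the machine is hidden. He asked whether a weaker oracle is enough, and whether
QFA can be learned from membership and equivalence queries.

Other work gives partial answers. The acceptance probability of a one-way QFA is
computed by a weighted automaton of quadratic size (see \cite{LQ08}). It can
therefore be learned by \cite{BBBKV00}, but this uses equivalence queries and
does not produce a QFA. Chu, Chen, Bonsangue and Shi \cite{CCBS23} (see also
\cite[Chapter 6]{Chu24}) approximate MO-1QFA by Hankel matrices and nonlinear
optimization. Huang, Flammia and Preskill \cite{HFP22} predict the behaviour of an
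unknown quantum device efficiently, assuming that spanning sets of states and
measurements have already been found.

We prove the following. All the algorithms are deterministic, use no equivalence
queries, and reproduce the acceptance probability of every word exactly.

\begin{enumerate}
\item An $n$-state MO-1QFA is learnable with polynomially many queries to the
$\oAA$ oracle, which returns only the amplitudes of the accepting states. The
output is an MO-1QFA with at most $2n$ states. Over any fixed number field the
algorithm uses polynomially many bit operations (Theorem \ref{thm:MO}).
\item An MM-1QFA is learnable in polynomial time from the $\oAH$ oracle, which
returns only the amplitudes of the halting states. The output is an MM-1QFA on
the same states (Theorem \ref{thm:MM}). If the rejecting amplitudes are replaced
by their absolute values, $2^{\Omega(\sqrt n)}$ queries are needed
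(Proposition \ref{prop:lower}).
\item From acceptance probabilities alone, an MO-1QFA is learnable in polynomial
time as a weighted automaton (Corollary \ref{cor:AP}). Under the learning with
errors (LWE) assumption, no polynomial-time learner can output an equivalent QFA
of any size from this oracle, even with equivalence queries
(Theorem \ref{thm:hard}).
\end{enumerate}

The improvement over \cite{Qiu24} lies in the oracle. Our polynomials have far
larger degree than Qiu's. Proposition 2 of \cite{Qiu24} states that $\oAA$ is
insufficient for MO-1QFA. That is true if the learner has no bound on the number
of states. Theorem \ref{thm:MO} shows that it fails when the state set is known,
as the algorithms of \cite{Qiu24} assume.

The central step is Theorem \ref{thm:test}. It constructs one set of polynomially
many short words that spans every orbit of every family of invertible $n\times n$
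complex matrices. For permutations acting on basis vectors, such a set follows
from the universal traversal sequences of Reingold \cite{Rei08} and of Reingold,
Trevisan and Vadhan \cite{RTV06}. Like them, we alternate powering with a
degree-reducing graph product \cite{RVW02}. Their analysis starts from an inverse
polynomial spectral gap, which unitary matrices need not have. We instead run the
analysis in the curved space of positive definite matrices, and then pass to a
limit in which squared distances become dimensions. The analysis of this
iteration in metric spaces, including the martingale argument for powering, is
due to Mendel and Naor \cite{MN13,MN14}. The Poincar\'e inequality for
nonpositively curved manifolds goes back to Wang \cite{Wan98} and Gromov
\cite{Gro03}. Lubotzky and Zelmanov \cite{LZ08} earlier derived expansion of
dimension from spectral expansion.

Section 2 fixes the models, the oracles and the cited tools. Section 3 constructs
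the test set. Sections 4 and 5 treat MO-1QFA and MM-1QFA, respectively, and
Section 6 lists the remaining problems.

\section{Preliminaries on QFA and positive definite matrices}

\subsection{One-way QFA}

Let $\Sigma$ be an alphabet of $k$ letters and let $\varepsilon$ be the empty
word. For matrices $A_\sigma$ and a word $w=\sigma_1\cdots\sigma_j$, put
$A_w=A_{\sigma_j}\cdots A_{\sigma_1}$. A \emph{weighted automaton} with $r$ states
computes a function $w\mapsto cA_wv$, where the matrices are $r\times r$, $c$ is a
row and $v$ is a column. A subspace is \emph{invariant} if every $A_\sigma$ maps
it into itself. We write $X\succeq Y$ if $X-Y$ is positive semidefinite.

An \emph{MO-1QFA} has a set $Q=Q_a\sqcup Q_r$ of $n$ accepting and rejecting
states, a unit vector $\psi_0\in\C^Q$, and a unitary matrix $U_\sigma$ for each
$\sigma\in\Sigma$. It accepts $w$ with probability $\|P_aU_w\psi_0\|^2$, where
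$P_a$ projects onto $\C^{Q_a}$.

An \emph{MM-1QFA} has states $Q=Q_a\sqcup Q_r\sqcup Q_g$ and a unitary $U_\sigma$
for each $\sigma\in\Gamma=\Sigma\cup\{\$\}$. The states in $Q_a\cup Q_r$ are
\emph{halting} and those in $Q_g$ are \emph{going}. The initial unit vector
$\psi_0$ lies in $\C^{Q_g}$. Let $P_g$ project onto $\C^{Q_g}$ and put
$M_\sigma=P_gU_\sigma$. The automaton accepts $w\in\Sigma^*$ with probability
\[
\sum_{v\sigma\text{ a prefix of }w\$}\|P_aU_\sigma M_v\psi_0\|^2 .
\]
Two automata are \emph{equivalent} if they have the same acceptance probabilities.

\subsection{Oracles}

The oracle $\oAD$ of \cite{Qiu24} returns $U_w\psi_0$ for an MO-1QFA. For an
MM-1QFA it returns $U_\sigma M_v\psi_0$ on any word $v\sigma\in\Gamma^*$. We use
three oracles whose answers are determined by those of $\oAD$.
\begin{itemize}
\item $\oAA(w)$ consists of the coordinates of $\oAD(w)$ in $Q_a$.
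\item $\oAH(w)$, for MM-1QFA, consists of the coordinates of $\oAD(w)$ in
$Q_a\cup Q_r$.
\item $\oAP(w)$ is the acceptance probability of $w$. This is the membership
query of weighted automata learning.
\end{itemize}
The equivalence oracle $\oEQ$ confirms a hypothesis or returns a word on which
its acceptance probability is wrong.

As in \cite{Qiu24}, the learner knows the alphabet, $Q$ and its partition, and
the answers are exact. Unless we speak of bit operations, arithmetic operations,
conjugation, comparisons and square roots have unit cost. For bit complexity we
fix a number field $K\subset\C$ closed under conjugation, such as $\Q(i)$ or
$\Q(i,\sqrt2)$. The target then has entries in $K$, and the learner is given a
bound $b$ on their bit length.

\subsection{Positive definite matrices and expanders}

Let $\mathcal P_d$ be the set of positive definite $d\times d$ complex matrices.
We regard $X\in\mathcal P_d$ as the form $X(\xi)=\xi^\dagger X\xi$, and put
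\[
\delta(X,Y)=\Big(\sum_{j=1}^d\ln^2\lambda_j(X^{-1}Y)\Big)^{1/2},
\]
where the $\lambda_j$ are the eigenvalues. We use three standard facts
\cite[Chapter 6]{Bha07}.
\begin{itemize}
\item[(P1)] $\delta$ is a metric, and $X\mapsto A^\dagger XA$ is an isometry for
every invertible $A$.
\item[(P2)] $\delta(X,Y)\ge\|\log X-\log Y\|_F$ in the Frobenius norm, with
equality if $Y=I$.
\item[(P3)] Every finite list $X_1,\dots,X_m$ has a \emph{barycentre}
$B\in\mathcal P_d$, which satisfies $\sum_j\log(B^{-1/2}X_jB^{-1/2})=0$.
\end{itemize}
We also use the Margulis--Gabber--Galil expanders \cite[Theorem 8.2]{HLW06}. For
every perfect square $m$ there is an explicit $8$-regular undirected multigraph
$H_m$ on $m$ vertices whose nontrivial eigenvalues are at most $5\sqrt2$. Note
that $1-5\sqrt2/8>1/9$. All expectations below are uniform averages.

\begin{lemma}\label{lem:bar}
Let $B$ be a barycentre of $X_1,\dots,X_m$. For every $Y\in\mathcal P_d$,
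\begin{equation}\label{eq:var}
\E_j\,\delta(Y,X_j)^2\ge\delta(Y,B)^2+\E_j\,\delta(B,X_j)^2 .
\end{equation}
If $m$ is a square and $(i,j)$ ranges over the directed edges of $H_m$, then
\begin{equation}\label{eq:poin}
\E_j\,\delta(B,X_j)^2\le\tfrac92\,\E_{(i,j)}\,\delta(X_i,X_j)^2 .
\end{equation}
\end{lemma}

\begin{proof}
By (P1) we may assume $B=I$. The matrices $L_j=\log X_j$ then have mean zero, and
$\|L_j\|_F=\delta(B,X_j)$. By (P2),
\[
\E\,\delta(Y,X_j)^2\ge\E\|\log Y-L_j\|_F^2=\|\log Y\|_F^2+\E\|L_j\|_F^2 .
\]
By (P2) and the eigenvalue bound, applied to each matrix entry,
\[
\E\,\delta(X_i,X_j)^2\ge\E\|L_i-L_j\|_F^2\ge\tfrac29\,\E\|L_j\|_F^2 .\qedhere
\]
\end{proof}

\section{A test set for invertible matrices}

A learner that sees only some coordinates of a state must recover the others by
appending suffixes. The next theorem supplies suffixes that work for every
target.

\begin{theorem}\label{thm:test}
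Given $n$ and $\Sigma$, one can construct in deterministic time polynomial in $n$
and $k$ a set $T(n,\Sigma)\subset\Sigma^*$ with the following property. For all
$d\le n$, all invertible $A_\sigma\in\C^{d\times d}$ and all $v\in\C^d$,
\[
\spn\{A_wv:w\in T(n,\Sigma)\}=\spn\{A_wv:w\in\Sigma^*\}.
\]
In particular, the set consists of polynomially many words of polynomial length.
\end{theorem}

We first build a graph of constant degree whose edges carry words. We prove an
inequality for positive definite matrices placed on its vertices, and deduce one
for subspaces. The set $T(n,\Sigma)$ will consist of the labels of paths of
logarithmic length.

\subsection{The graphs}

A \emph{word graph} of degree $m$ is a finite directed multigraph with all
in-degrees and out-degrees equal to $m$, in which each edge $e$ has a label
$w(e)\in\Sigma^*$. The label of a path is the concatenation of its edge labels.
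Paths may repeat vertices and edges. The graph is \emph{lazy} if at least half of
the edges leaving each vertex are loops labelled $\varepsilon$. We use two
operations.

The \emph{power} $\G^t$ has the same vertices as $\G$. It has one edge for each
path of length $t$, labelled as that path. Its degree is $m^t$.

The \emph{reduction} $\Red(\G)$ is defined when $m$ is a square. At each vertex of
$\G$, number the outgoing edges and the incoming edges from $1$ to $m$. Replace
each vertex $u$ by the \emph{cloud} $\{u\}\times\{1,\dots,m\}$, and add the
following edges.
\begin{itemize}
\item If $e$ is the $i$th edge out of $u$ and the $j$th edge into $u'$, add a
\emph{link} from $(u,i)$ to $(u',j)$ with label $w(e)$.
\item On each cloud, add the directed edges of $H_m$, labelled $\varepsilon$.
\item At each vertex, add nine further loops labelled $\varepsilon$.
\end{itemize}
Thus $\Red(\G)$ is lazy and has degree $18$.

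Let $\mathcal B$ be the graph with one vertex and $k^2$ loops, each letter
labelling $k$ of them. Put $t=1728$ and
\[
\G_0=\Red(\mathcal B),\qquad \G_{j+1}=\Red(\G_j^{\,t}).
\]
This is well defined because $18^t$ is a square. Let $\ell$ be the least integer
with
\begin{equation}\label{eq:ell}
4^\ell>648\,kn(n+1)^2 .
\end{equation}
The graph $\G_\ell$ has $\nu=k^218^{t\ell}$ vertices and labels of length at most
$t^\ell$. Since $t$ is an absolute constant, it can be written down in time
polynomial in $n$ and $k$.

\subsection{An inequality for positive definite matrices}

Fix invertible matrices $A_\sigma\in\C^{d\times d}$. Words act on $\mathcal P_d$
by the bijective isometries $w\cdot X=A_w^\dagger XA_w$, and
$(ww')\cdot X=w\cdot(w'\cdot X)$. For maps $F,F'$ from the vertices of a word
graph $\G$ to $\mathcal P_d$, define
\[
\En_\G(F)=\E_{e:u\to u'}\,\delta\big(F(u),w(e)\cdot F(u')\big)^2,\qquad
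D(F,F')=\big(\E_u\,\delta(F(u),F'(u))^2\big)^{1/2}.
\]
We call $\En_\G(F)$ the \emph{energy} of $F$. The function $D$ is a metric. A map
on $\G$ is also regarded as a map on $\Red(\G)$ that is constant on clouds, and
this does not change $D$.

\begin{lemma}\label{lem:red}
For every map $F$ on $\Red(\G)$ of energy $\En$, there is a map $\bar F$ on $\G$
with $D(F,\bar F)\le4\sqrt{\En}$ and $\En_\G(\bar F)\le72\,\En$.
\end{lemma}

\begin{proof}
Write $18\En=\En_1+8\En_2$, where $\En_1$ is the average over the links and
$\En_2$ is the average over the expander edges. Let $\bar F(u)$ be a barycentre of
the values of $F$ on the cloud of $u$. By \eqref{eq:poin},
$D(F,\bar F)^2\le\frac92\En_2\le16\En$. Each endpoint of a uniform link is a
uniform vertex. The triangle inequality therefore gives
\[
\En_\G(\bar F)\le3\big(\En_1+2D(F,\bar F)^2\big)\le3\En_1+27\En_2\le72\,\En .\qedhere
\]
\end{proof}

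\begin{lemma}\label{lem:pow}
Let $\G$ be lazy. For every map $F$ with $\En_{\G^t}(F)=\En$, there is a map $F'$
with $D(F,F')\le\sqrt{2t\En}$ and $\En_\G(F')\le6\En/t$.
\end{lemma}

\begin{proof}
Put $F_0=F$. Let $F_{i+1}(u)$ be a barycentre of the points $w(e)\cdot F_i(u')$,
where $e:u\to u'$ ranges over the edges leaving $u$. Define
\[
V_i=\E_{e:u\to u'}\,\delta\big(F_{i+1}(u),w(e)\cdot F_i(u')\big)^2,\qquad
S_i=\E_\pi\,\delta\big(F(u),w(\pi)\cdot F_i(u')\big)^2,
\]
where $\pi$ is a uniform path of length $t-i$, from $u$ to $u'$. Then $S_0=\En$.

Let $i<t$ and condition on all of $\pi$ except its last edge. Suppose that this
initial part has label $w$ and ends at $u''$. Apply \eqref{eq:var} to the
barycentre $F_{i+1}(u'')$ and the point $Y$ with $w\cdot Y=F(u)$. Since $\G$ is
regular, $u''$ is uniform, and averaging gives $S_i\ge S_{i+1}+V_i$. Hence
$\sum_{i<t}V_i\le\En$.

Laziness gives $D(F_i,F_{i+1})^2\le2V_i$. It follows that
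\[
\En_\G(F_i)\le2D(F_i,F_{i+1})^2+2V_i\le6V_i .
\]
Choose $i<t$ with $V_i\le\En/t$ and put $F'=F_i$. By Cauchy--Schwarz,
$D(F,F')\le\sum_{j<i}\sqrt{2V_j}\le\sqrt{2t\En}$.
\end{proof}

\begin{proposition}\label{prop:forms}
For every map $F$ on $\G_\ell$ of energy $\En$, there is $X\in\mathcal P_d$ with
\[
\E_u\,\delta(F(u),X)^2\le2^{20}\En
\qquad\text{and}\qquad
\delta(X,\sigma\cdot X)^2\le72k\,4^{-\ell}\En\quad(\sigma\in\Sigma).
\]
\end{proposition}

\begin{proof}
Given a map on $\G_{j+1}$ of energy $\En'$, apply Lemma \ref{lem:red} and then
Lemma \ref{lem:pow}. The result is a map on $\G_j$ of energy at most
$432\En'/t=\En'/4$. Its distance from the given map is at most
$(4+12\sqrt t)\sqrt{\En'}\le512\sqrt{\En'}$.

Starting from $F$, do this $\ell$ times, and then apply Lemma \ref{lem:red} to
$\G_0$. We obtain a map on $\mathcal B$, that is, a point $X$. Its energy
$k^{-1}\sum_\sigma\delta(X,\sigma\cdot X)^2$ is at most $72\cdot4^{-\ell}\En$. Its
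distance from $F$ is at most $512\sqrt{\En}\sum_{j\ge0}2^{-j}=2^{10}\sqrt{\En}$.
\end{proof}

\subsection{An inequality for subspaces}

For subspaces $W,W'$ put $\Delta(W,W')=\dim(W+W')-\dim(W\cap W')$.

\begin{proposition}\label{prop:subspaces}
Let $d\le n$, and assign a subspace $W(u)\subseteq\C^d$ to each vertex of
$\G_\ell$. There is an invariant subspace $Z$ with
\[
\E_u\,\Delta(W(u),Z)\le2^{24}\eta,\qquad\text{where }\
\eta=\E_{e:u\to u'}\,\Delta\big(A_{w(e)}W(u),W(u')\big).
\]
\end{proposition}

\begin{proof}
For $R>0$ let $F_R(u)$ be the form
\[
\xi\mapsto\|\xi\|^2+(e^R-1)\dist(\xi,W(u))^2 .
\]
We let $R\to\infty$. The constants $c>0$ and those in $O(1)$ may depend on the
matrices and subspaces, but not on $R$.

\emph{The energy of $F_R$.} Consider an edge $u\to u'$ with label $w$. Choose a
basis of $\C^d$ that contains a basis of $W(u)$ and a basis of $A_w^{-1}W(u')$.
Two seminorms on $\C^d$ with the same kernel agree up to constant factors. So
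$F_R(u)$ agrees up to constant factors with the diagonal form that has weight $1$
on the basis vectors in $W(u)$ and weight $e^R$ on the others. The same holds for
$w\cdot F_R(u')$ and the subspace $A_w^{-1}W(u')$. Forms that agree up to constant
factors are at distance $O(1)$. The two diagonal forms differ in exactly
$\Delta(A_wW(u),W(u'))$ positions. Hence
\[
\En_{\G_\ell}(F_R)=(\eta+o(1))R^2 .
\]
Let $X_R$ be the point that Proposition \ref{prop:forms} gives for $F_R$.

\emph{The choice of $Z$.} Divide $[\frac13,\frac23]$ into $n+1$ intervals of
length $\gamma=1/(3(n+1))$. The interior $(a,a+\gamma)$ of one of them contains
none of the numbers $R^{-1}\ln\lambda_j(X_R)$. Let $Z_R$ be spanned by the
eigenvectors of $X_R$ with eigenvalue at most $e^{aR}$. By compactness, we may
restrict to a sequence $R\to\infty$ along which $a$ is constant and the orthogonal
projectors $P_R$ onto $Z_R$ converge. Let $Z$ be the range of the limit. We have
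\begin{equation}\label{eq:gap}
X_R(\xi)\le e^{aR}\|\xi\|^2\ \ (\xi\in Z_R),\qquad
X_R(\xi)\ge e^{(a+\gamma)R}\dist(\xi,Z_R)^2\ \ (\xi\in\C^d).
\end{equation}

\emph{$Z$ is invariant.} Suppose that $z\in Z$ and $A_\sigma z\notin Z$. Put
$z_R=P_Rz$. Then $\dist(A_\sigma z_R,Z_R)$ tends to $\dist(A_\sigma z,Z)>0$. By
\eqref{eq:gap}, $(\sigma\cdot X_R)(z_R)\ge ce^{\gamma R}X_R(z_R)$ for large $R$.
Thus $\delta(X_R,\sigma\cdot X_R)\ge\gamma R-O(1)$. Since $\eta\le n$, Proposition
\ref{prop:forms} gives $\gamma^2\le72kn\,4^{-\ell}$. This contradicts
\eqref{eq:ell}.

\emph{$Z$ is close to the $W(u)$.} Fix $u$. Let $Y_1$ and $Y_2$ be complements of
$W(u)\cap Z$ in $W(u)$ and in $Z$, respectively. Then $Y_1\cap Z=0$, and $P_RY_2$
converges to $Y_2$, which meets $W(u)$ only in $0$. So for large $R$,
\eqref{eq:gap} gives
\[
X_R\ge ce^{R/3}F_R(u)\ \text{ on }Y_1,\qquad
F_R(u)\ge ce^{R/3}X_R\ \text{ on }P_RY_2 .
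\]
By the Courant--Fischer theorem, $F_R(u)^{-1}X_R$ has at least $\dim Y_1$
eigenvalues that are at least $ce^{R/3}$. It also has at least $\dim Y_2$
eigenvalues that are at most $c^{-1}e^{-R/3}$. Since
$\dim Y_1+\dim Y_2=\Delta(W(u),Z)$, we obtain
\[
\delta(F_R(u),X_R)^2\ge\big(\tfrac19\Delta(W(u),Z)-o(1)\big)R^2 .
\]
Average over $u$ and apply Proposition \ref{prop:forms}. This yields
$\E_u\Delta(W(u),Z)\le9\cdot2^{20}\eta\le2^{24}\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:test}}

Fix a vertex $o$ of $\G_\ell$ and put $s^*=2^{26}\lceil\log_2(n\nu)\rceil$. Let
$T(n,\Sigma)$ be the set of labels of the paths of length $s^*$ that start at $o$.
There are $18^{s^*}$ such paths, and their labels have length at most $s^*t^\ell$.
So the set can be listed in polynomial time.

Call $(d,(A_\sigma),v)$ an \emph{instance} if $1\le d\le n$, the matrices are
invertible, and the vectors $A_wv$ span $\C^d$. It suffices to treat instances,
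because we can restrict the matrices to the span of the orbit. For an instance,
define
\[
W_s(u)=\spn\{A_{w(\pi)}v:\pi\text{ a path of length $s$ from $o$ to $u$}\},
\qquad a_s=\E_u\dim W_s(u).
\]
Let $\theta_s$ be the least value of $a_s/d$ over \emph{all} instances. It exists
because only finitely many values are possible. Clearly $\theta_0\ge1/(n\nu)$.

Fix an instance. For an edge $e:u\to u'$, the space $W_{s+1}(u')$ contains
$A_{w(e)}W_s(u)$. By laziness it also contains $W_s(u')$. Therefore
\[
\Delta\big(A_{w(e)}W_s(u),W_s(u')\big)\le2\dim W_{s+1}(u')-\dim W_s(u)-\dim W_s(u').
\]
By Proposition \ref{prop:subspaces}, there is an invariant subspace $Z$ with
\begin{equation}\label{eq:growth}
\E_u\,\Delta(W_s(u),Z)\le2^{25}(a_{s+1}-a_s).
\end{equation}
The left side equals $\alpha+\beta$, where
\[
\alpha=\E_u\dim\frac{W_s(u)+Z}{Z},\qquad
\beta=\E_u\dim\frac{W_s(u)+Z}{W_s(u)} .
\]
If $Z\ne\C^d$, the quotient by $Z$ is again an instance, and its spaces are
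$(W_s(u)+Z)/Z$. Hence $\alpha\ge\theta_s(d-\dim Z)$, which is also true for
$Z=\C^d$. Moreover $\beta\ge\dim Z-a_s$ and $\beta\ge0$. Consequently
\[
\alpha+\beta\ge\theta_s(d-\dim Z+\beta)\ge\theta_s(d-a_s).
\]
Put $\kappa=2^{-25}$. Then \eqref{eq:growth} gives
$d-a_{s+1}\le(1-\kappa\theta_s)(d-a_s)$. This holds for every instance, so
$1-\theta_{s+1}\le(1-\kappa\theta_s)(1-\theta_s)$. It follows that
\[
\frac{1-\theta_{s+1}}{\theta_{s+1}}
\le\frac{1-\theta_s}{\theta_s}\cdot\frac{1-\kappa\theta_s}{1+\kappa-\kappa\theta_s}
\le\frac1{1+\kappa}\cdot\frac{1-\theta_s}{\theta_s}.
\]
Now $(1-\theta_0)/\theta_0<n\nu$ and $(1+\kappa)^{s^*}\ge(n\nu)^2$. Thus
$1-\theta_{s^*}<1/(n\nu)$. In every instance $1-a_{s^*}/d$ is an integer multiple
of $1/(d\nu)$, so it is zero. Hence $W_{s^*}(u)=\C^d$ for all $u$, which proves
the theorem. \qed

\begin{remark}
Theorem \ref{thm:test} also gives a black-box identity test. Let
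$p\in\C[x_1,\dots,x_k]$ be nonzero, and suppose that its partial derivatives of
all orders span a space of dimension at most $n$. The unit translations act
invertibly on this space. Let $\#w\in\mathbb N^k$ count the letters of $w$. If
$p(\#w)=0$ for all $w\in T(n,\Sigma)$, then by the theorem every translate of $p$
by $\mathbb N^k$ vanishes at $0$, which is impossible. So the points $\#w$ form an
explicit hitting set of polynomial size. This covers sums of $s$ powers of affine
forms with exponents at most $e$, for which $n\le s(e+1)$. The best explicit
construction known to us for that class has slightly superpolynomial size
\cite{FSS14}.
\end{remark}

\section{Learning MO-1QFA}

The learner works in two stages. It first finds a linear model of the observable
part of the target. It then finds an inner product that turns this model into a
QFA.

\subsection{Finding a linear model}

The first stage is the usual search for a basis, as in
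\cite{Tze92,BBBKV00,Qiu24}. We state it in a form that also covers MM-1QFA. Let
$M_\sigma$ be operators on a Hilbert space $\mathcal H$, let
$x_\varepsilon\in\mathcal H$, and put $x_w=M_wx_\varepsilon$. Let $\Pi$ be an
orthogonal projector that commutes with every $M_\sigma$. Let $\Phi$ be a linear
map with $\ker\Phi=\ker\Pi$, and assume that the learner can obtain $\Phi x_u$ for
any word $u$.

\begin{algorithm}[ht]
\caption{Finding a linear model}\label{alg:lin}
\begin{algorithmic}[1]
\State $r\gets0$; start a queue containing $\varepsilon$
\While{the queue is not empty}
\State remove a word $u$ from the queue and obtain $\Phi x_u$
\If{$\Phi x_u\notin\spn\{\Phi x_{u_1},\dots,\Phi x_{u_r}\}$}
\State $r\gets r+1$; $u_r\gets u$; add $u\sigma$ to the queue for every letter $\sigma$
\EndIf
\EndWhile
\State solve $\Phi x_{u_j\sigma}=\sum_i(A_\sigma)_{ij}\,\Phi x_{u_i}$ for all $j$ and $\sigma$
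\State \Return $u_1,\dots,u_r$ and the $r\times r$ matrices $A_\sigma$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:lin}
Algorithm \ref{alg:lin} stops with $r\le\dim\mathcal H$, after examining $kr+1$
words of length at most $r$. If $r=0$, then $\Pi x_w=0$ for all $w$. Otherwise the
matrix $S=[\Pi x_{u_1}\ \cdots\ \Pi x_{u_r}]$ is injective, and
\begin{equation}\label{eq:model}
M_\sigma S=SA_\sigma,\qquad \Pi x_w=SA_we_1\quad\text{for all }w .
\end{equation}
\end{proposition}

\begin{proof}
Since $\ker\Phi=\ker\Pi$, the vectors $\Phi x_u$ and the vectors $\Pi x_u$ satisfy
the same linear relations. So the columns of $S$ are independent and
$r\le\dim\mathcal H$. The selected words form a prefix-closed set, which bounds
their lengths. Each $u_j\sigma$ has been examined, so the equations for
$A_\sigma$ are solvable. They give
$M_\sigma\Pi x_{u_j}=\Pi x_{u_j\sigma}=SA_\sigma e_j$. Finally,
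$\Pi x_w=M_w\Pi x_\varepsilon$. Here $\Pi x_\varepsilon=0$ if $r=0$, and
$\Pi x_\varepsilon=Se_1$ otherwise.
\end{proof}

For an MO-1QFA take $\mathcal H=\C^Q$, $M_\sigma=U_\sigma$ and
$x_\varepsilon=\psi_0$. Let $C$ extract the accepting coordinates, and put
\[
\N=\{x:CU_wx=0\text{ for all }w\in\Sigma^*\},\qquad
\Phi x=(CU_wx)_{w\in T(n,\Sigma)} .
\]
By Theorem \ref{thm:test}, $\ker\Phi=\N$. The space $\N$ is invariant under the
unitaries, so the projector $\Pi$ onto $\N^\perp$ commutes with them. The learner
obtains $\Phi x_u$ from the queries $\oAA(uw)$ with $w\in T(n,\Sigma)$. Since
$\N\subseteq\ker C$, we have $C\Pi=C$. Hence the matrix
$\hat C=[\oAA(u_1)\ \cdots\ \oAA(u_r)]$ equals $CS$, and
\begin{equation}\label{eq:AA}
\oAA(w)=\hat CA_we_1\quad\text{for all }w .
\end{equation}

\begin{corollary}\label{cor:AP}
A deterministic polynomial-time algorithm, using only $\oAP$, finds a weighted
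automaton with at most $n^2$ states that computes the acceptance probability of a
given $n$-state MO-1QFA.
\end{corollary}

\begin{proof}
Repeat the preceding argument in the space of $n\times n$ matrices with the
Frobenius inner product. Use the unitary operators
$\rho\mapsto U_\sigma\rho U_\sigma^\dagger$, the initial vector
$\psi_0\psi_0^\dagger$, the output map $\rho\mapsto\operatorname{tr}(P_a\rho)$ and
the test set $T(n^2,\Sigma)$.
\end{proof}

\subsection{Learning from accepting amplitudes}

The matrices $A_\sigma$ are not unitary in general, and the inner products of the
vectors $x_{u_j}$ cannot be queried. We look instead for any Hermitian $r\times r$
matrix $G$ with
\begin{equation}\label{eq:sdp}
A_\sigma^\dagger GA_\sigma=G\quad(\sigma\in\Sigma),\qquad
G\succeq\hat C^\dagger\hat C,\qquad G_{11}\le1 .
\end{equation}

\begin{algorithm}[ht]
\caption{Learning an MO-1QFA from $\oAA$}\label{alg:MO}
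\begin{algorithmic}[1]
\State construct $T(n,\Sigma)$, run Algorithm \ref{alg:lin}, and form $\hat C$
\State if $r=0$, return the automaton with a single, rejecting state
\State find a Hermitian solution $G$ of \eqref{eq:sdp} and replace it by $G/G_{11}$
\State factor $G-\hat C^\dagger\hat C=B^\dagger B$ with $B$ of size $r\times r$
\State $J\gets\begin{pmatrix}\hat C\\B\end{pmatrix}$;\quad
$V_\sigma\gets JA_\sigma G^{-1}J^\dagger+I-JG^{-1}J^\dagger$
\State \Return the matrices $V_\sigma$ and the initial vector $Je_1$, with the first $|Q_a|$ states accepting
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:MO}
Let the target be an MO-1QFA with $n$ states.
\begin{enumerate}
\item[(a)] Algorithm \ref{alg:MO} makes polynomially many $\oAA$ queries, of
polynomial length in $n$ and $k$. It returns an MO-1QFA with at most
$n+|Q_a|\le2n$ states that has the same accepting amplitudes as the target on
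every word. Apart from solving \eqref{eq:sdp}, it uses polynomially many
operations.
\item[(b)] If the target has entries in $K$ of bit length at most $b$, the whole
algorithm runs deterministically in a number of bit operations polynomial in $n$,
$k$ and $b$. Square roots in the output are kept symbolically.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The bounds follow from Theorem \ref{thm:test} and Proposition \ref{prop:lin}.
If $r=0$, then $\oAA$ vanishes identically. Let $r\ge1$.

The matrix $G_0=S^\dagger S$ solves \eqref{eq:sdp}. Indeed, $SA_\sigma=U_\sigma S$
gives the first condition, $\hat C=CS$ gives the second, and
$\|Se_1\|=\|\Pi\psi_0\|\le1$ gives the third.

Every solution $G$ is positive definite. It is positive semidefinite by the
second condition. If $y^\dagger Gy=0$, the same holds for every $A_wy$. Then
$CU_wSy=\hat CA_wy=0$ for all $w$. So $Sy\in\N\cap\N^\perp$, and $y=0$. In
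particular $0<G_{11}\le1$, and $G/G_{11}$ is again a solution.

Now $J^\dagger J=G$, so $Je_1$ is a unit vector and $JG^{-1}J^\dagger$ is the
orthogonal projector onto the range of $J$. On this range $V_\sigma$ sends $Jy$ to
$JA_\sigma y$, which has the same norm. On the orthogonal complement it is the
identity. Hence $V_\sigma$ is unitary and $V_wJe_1=JA_we_1$. The accepting
coordinates of this vector are $\hat CA_we_1$, which equals $\oAA(w)$ by
\eqref{eq:AA}.

(b) The queries have polynomial length, so the answers have polynomial bit length.
Linear algebra over the fixed field $K$ takes polynomial time, and $B$ comes from
an $LDL^\dagger$ factorization. It remains to solve \eqref{eq:sdp} exactly,
although its solution set may have empty interior.

The space $\N$ is the kernel of at most $n$ rows of $\Phi$. So $\Pi$, $S$ and
$G_0$ have entries in $K$ of polynomial bit length. Using a basis of $K$ over
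$\Q$, describe each $r\times r$ matrix over $K$ by a rational vector $g$. Let
$b'$ be a polynomial bound on the encoding length of the vector of $G_0$. Let $P$
be the convex hull of all rational vectors of encoding length at most $b'$ that
describe Hermitian solutions of \eqref{eq:sdp}. Then $P$ is a nonempty polytope,
and by convexity each of its rational points describes a solution.

We use the following theorem \cite[Lemma 6.2.4 and Theorem 6.4.1]{GLS88}: given a
bound on the encoding length of the vertices of a nonempty rational polytope and
a strong separation oracle for it, one can find a rational point of the polytope
in deterministic oracle-polynomial time. Run this algorithm on $P$. When it
queries a point $g$, test exactly whether $g$ describes a Hermitian solution. If
it does, stop.

Otherwise a linear condition fails, or symmetric elimination finds $y\in K^r$ with
$y^\dagger(G-\hat C^\dagger\hat C)y<0$. In either case we obtain a real affine
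function that is positive at $g$ and nonpositive on $P$. Its coefficients lie in a
fixed number field, and their bit length is polynomial in that of $g$ and the
input. So its value at $g$ is at least $2^{-\mathrm{poly}}$. Since $g$ and $P$ lie
in a ball of radius $2^{\mathrm{poly}}$, rounding the coefficients to polynomially
many bits gives a rational hyperplane that strictly separates $g$ from $P$. This
is a valid oracle answer. In polynomial time we therefore either stop at a
solution or receive a point of $P$.
\end{proof}

\begin{example}
Take the example of \cite{Qiu24}. There is one letter $a$, the matrix $U_a$ is the
Hadamard matrix, the initial state is $q_0$, and only $q_1$ accepts. By the
Cayley--Hamilton theorem, the test set $\{\varepsilon,a\}$ suffices here. The
answers are $\Phi x_\varepsilon=\Phi x_{aa}=(0,1/\sqrt2)$ and
$\Phi x_a=(1/\sqrt2,0)$. So $A_a$ exchanges $e_1$ and $e_2$, and
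$\hat C=(0,1/\sqrt2)$. One solution of \eqref{eq:sdp} is $G=I$, with
$B=\operatorname{diag}(1,1/\sqrt2)$. The hypothesis has three states, and its
state vector alternates between $(0,1,0)$ and $(1,0,1)/\sqrt2$. Like the target,
it accepts $a^j$ with probability $0$ for even $j$ and $1/2$ for odd $j$.
\end{example}

\subsection{Acceptance probabilities do not suffice for finding a QFA}

Corollary \ref{cor:AP} shows that polynomially many $\oAP$ queries determine the
target up to equivalence. We now show that it is nevertheless hard to turn this
information into a QFA.

\medskip\noindent\textbf{LWE assumption.}
Put $m=d^2$. There are a polynomially bounded modulus $q=q(d)\ge2$ and a
distribution of integer errors $e_1,\dots,e_m$ such that:
\begin{enumerate}
\item[(i)] $\max_j|e_j|\le q/(40m)$ with probability $1-o(1)$;
\item[(ii)] for independent uniform $s,a_1,\dots,a_m\in\{0,\dots,q-1\}^d$, no
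randomized polynomial-time algorithm distinguishes with constant advantage the
pairs $(a_j,b_j)$ with $b_j=\langle a_j,s\rangle+e_j\bmod q$ from pairs with
independent uniform $b_j$.
\end{enumerate}
For a prime $q$ of order $d^4$ and Gaussian errors of relative width $d^{-3}$,
Regev's theorem \cite{Reg09} implies this assumption unless a quantum
polynomial-time algorithm approximates the length of the shortest vector of every
$d$-dimensional lattice within a factor $\tilde O(d^4)$.

\medskip
We allow a hypothesis to be an MO-1QFA, an MM-1QFA, a probabilistic automaton, or
a one-way QFA whose letters act by arbitrary quantum channels. It may have any
number of states. We require of its description only that validity can be checked
in polynomial time, and that all entries can be listed to $j$ bits in time
polynomial in $j$ and the length of the description. The output of Algorithm
\ref{alg:MO}, described by $(A_\sigma,\hat C,G)$, is of this kind.

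\begin{theorem}\label{thm:hard}
Assume LWE. Consider targets that are MO-1QFA over $\{0,1\}$ with entries in
$\Q(i)$. No randomized learner with the oracles $\oAP$ and $\oEQ$ outputs an
equivalent hypothesis with probability at least $2/3$ in time polynomial in $n$,
$b$ and the length of the longest counterexample.
\end{theorem}

An automaton certifies that its acceptance function is nonnegative. We build a
function that takes a negative value on LWE instances, and that often has a small
MO-1QFA on uniform instances. This follows the pattern of cryptographic hardness
results for proof search \cite{KP98,ACG24}. The certificate comes from a short
dual lattice vector, as in \cite{AR05}. Stark \cite{Sta18} proved the different
statement that finding a quantum model of least dimension for given data is
NP-hard.

\begin{proof}
\emph{The function.} Let $(a_j,b_j)_{j\le m}$ be given. Put $h=8mdq$ and
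$\zeta=(h+i)/(h-i)$. This number has modulus $1$ and argument between $1/h$ and
$2/h$. For each $c\in\{0,\dots,q-1\}$ compute an integer $[c]\in[0,7h]$ with
$|\zeta^{[c]}-e^{2\pi ic/q}|\le2/h$.

Read a word $w$ with $d$ counters, initially zero, and a pointer, initially at the
first counter. The letter $0$ increments the indicated counter. The letter $1$
advances the pointer cyclically. Let $x(w)\in\mathbb N^d$ be the final counter
values, and put
\[
y_j(w)=\zeta^{\langle a_j,x(w)\rangle-[b_j]},\qquad
f(w)=\frac1{100m^2}\Big(\sum_{j=1}^m|1-y_j(w)|^2-\frac1m\Big).
\]
Since $|1-y_j|^2=2-2\operatorname{Re}y_j$, we can write down a rational weighted
automaton for $f$. Its state is the tensor product of the pointer with the vector
listing $1$ and all $\operatorname{Re}y_j$ and $\operatorname{Im}y_j$. Put
$L=d(7h+1)$ and $\gamma=1/(200m^3)$.

\emph{LWE instances.} Suppose that all $|e_j|\le q/(40m)$. The word
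$w^*=0^{[s_1]}1\cdots0^{[s_d]}1$ has length at most $L$. The number $y_j(w^*)$ is
a product of at most $dq$ factors $\zeta^{\pm[c]}$. So it is within
$2dq/h=1/(4m)$ of $e^{-2\pi ie_j/q}$, which is within $1/(4m)$ of $1$. Therefore
$\sum_j|1-y_j(w^*)|^2\le1/(4m)$, and
\begin{equation}\label{eq:neg}
f(w^*)\le-\gamma .
\end{equation}

\emph{Uniform instances.} For large $d$ we have $2^m>(mq)^d$, so two subsets of
the $a_j$ have the same sum in $\mathbb Z^d$. Thus $\sum_jz_ja_j=0$ for some
nonzero $z\in\{0,\pm1\}^m$ that depends only on the $a_j$. The residue
$\sum_jz_jb_j\bmod q$ is uniform, and it lies in $[q/4,3q/4]$ with probability at
least $1/3$. Assume that it does. Then $\omega=\zeta^{-\sum_jz_j[b_j]}$ satisfies
$|\omega-1|\ge\sqrt2-2m/h\ge1$. We show that $f$ is the acceptance function of a
small MO-1QFA.

Put $p_j=\prod_{l\le j}y_l^{z_l}$. For every word, $p_0=1$, $p_m=\omega$ and
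$|p_j-p_{j-1}|=|z_j|\,|1-y_j|$. The differences $p_j-p_{j-1}$ have mean
$(\omega-1)/m$, so
\begin{equation}\label{eq:sos}
\sum_{j=1}^m|1-y_j|^2-\frac1m
=\sum_{j:z_j=0}|p_0-y_j|^2
+\sum_{j=1}^m\Big|p_j-p_{j-1}-\frac{\omega-1}mp_0\Big|^2
+\frac{|\omega-1|^2-1}m|p_0|^2 .
\end{equation}
Let $\xi(w)\in\C^{4m}$ list $p_0,\dots,p_m,y_1,\dots,y_m$, padded with ones. Let
$\phi(w)\in\C^{4md}$ be the tensor product of $\xi(w)/(2d)$ with the basis vector
of the pointer. This is a unit vector, and $\phi(w\sigma)=D_\sigma\phi(w)$. Here
$D_0$ is diagonal with powers of $\zeta$ as entries, and $D_1$ is a permutation
matrix.

The right side of \eqref{eq:sos} is a positive semidefinite form in $\xi$ of norm
at most $2m+16m+3\le25m$. Hence $f(w)=\phi(w)^\dagger F\phi(w)$ for a matrix $F$
over $\Q(i)$ with $I\succeq F\succeq0$. By $LDL^\dagger$ factorization and
Lagrange's four-square theorem, $F=C_1^\dagger C_1$ and $I-F=C_2^\dagger C_2$ for
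matrices $C_1,C_2$ over $\Q(i)$ with $8md$ rows each. Stacking $C_1$ on $C_2$ gives
an isometry $J$. Take the unitaries $JD_\sigma J^\dagger+I-JJ^\dagger$ and the
initial vector $J\phi(\varepsilon)$, and let the first $8md$ states accept. This
MO-1QFA has $n=16d^3$ states and acceptance function $f$. All exponents of
$\zeta$ in its definition are polynomially bounded, so its entries have bit length
at most a fixed polynomial $b=b(d)$.

\emph{The distinguisher.} Run the supposed learner with these $n$ and $b$, for
its time bound with counterexamples of length at most $L$. Answer $\oAP(w)$ by
$f(w)$. Treat the final output as one more equivalence query.

Let $g\ge0$ be the acceptance function of a submitted hypothesis. It is computed
by a real weighted automaton acting on density matrices, with one more coordinate
for the accumulated acceptance probability in the case of an MM-1QFA. Round this
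to a rational weighted automaton whose function $g'$ satisfies
$|g-g'|\le\gamma2^{-L-2}$ on words of length at most $L$. Polynomially many bits
suffice. The tensor square of the automaton for $f-g'$ lets us compute
\[
\Lambda=\sum_{|w|\le L}(f(w)-g'(w))^2
\]
exactly in polynomial time. It also gives the partial sum over the words with any
prescribed length and prefix.

If $\Lambda<\gamma^2/4$, stop and answer ``uniform''. Otherwise choose the length
with the largest partial sum, and then choose the letters one at a time, each time
keeping the larger partial sum. The resulting word satisfies
\[
(f(w)-g'(w))^2\ge\frac{\Lambda}{(L+1)2^L}\ge\gamma^24^{-L-1}.
\]
So $f(w)\ne g(w)$, and we return $w$ as a counterexample. If the simulation ends in
any other way, answer ``LWE''.

On an LWE instance with small errors, \eqref{eq:neg} and $g\ge0$ give
$\Lambda>\gamma^2/4$ for every hypothesis. So the answer is ``uniform'' with
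probability $o(1)$. On a uniform instance, with probability at least $1/3$ the
learner receives correct answers about a valid target. It then reaches an
equivalent hypothesis with probability at least $2/3$, unless we have already
answered ``uniform''. An equivalent hypothesis has no counterexample, so it forces
$\Lambda<\gamma^2/4$. The advantage is therefore at least $2/9-o(1)$, contrary to
the assumption.
\end{proof}

\section{Learning MM-1QFA}

For MM-1QFA the matrices $M_\sigma=P_gU_\sigma$ may be singular, and accepting
amplitudes are no longer enough. We show this first, by a variant of the familiar
combination lock.

\begin{proposition}\label{prop:lower}
Suppose that the oracle returns the accepting amplitudes and the absolute values
of the rejecting amplitudes. Then learning $n$-state MM-1QFA over $\{0,1\}$ with
success probability $2/3$ requires $2^{\Omega(\sqrt n)}$ queries, whatever the
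form of the hypothesis. The same holds for the oracles $\oAA$ and $\oAP$.
\end{proposition}

\begin{proof}
Let $s\in\{0,1\}^p$. Take going states $(j,c)$ with $0\le j\le p$ and
$c\in\mathbb Z_{p+1}$, one accepting state, and rejecting states $r_1,\dots,r_p$.
Thus $n=(p+1)(p+2)$. The initial state is $(0,0)$, and $U_\$=I$.

For $\sigma\in\{0,1\}$ and $j<p$, let $U_\sigma$ send $(j,c)$ to $(j+1,c)$ if
$\sigma=s_{j+1}$, and to $(j+1,c+1)$ otherwise. Let it send $(p,0)$ to the
accepting state. For $1\le c\le p$, let it send $(p,c)$ to
$p^{-1/2}\sum_le^{2\pi icl/p}r_l$. These images are orthonormal, so the map extends
to a unitary.

The automaton accepts $s0$ with certainty and rejects $s'0$ for every other
$s'\in\{0,1\}^p$. So the $2^p$ targets are pairwise inequivalent. All targets give
the same answer to a query, except possibly the one whose $s$ is spelled by the
first $p$ letters of the query other than $\$$. For uniform $s$, a learner making
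$\tau$ queries therefore succeeds with probability at most $(\tau+1)2^{-p}$.
\end{proof}

With the phases of the rejecting amplitudes, the problem becomes tractable. Until
some amplitude first reaches a halting state, the measurements have no effect and
the evolution is unitary. This allows us to apply Theorem \ref{thm:test}.

Take $\mathcal H=\C^{Q_g}$ and $x_w=M_w\psi_0$. Let $C$ now extract the halting
coordinates. Put
\[
\N=\{x\in\C^Q:CU_wx=0\text{ for all }w\in\Gamma^*\}\subseteq\mathcal H ,
\]
and let $\Pi$ project onto $\N^\perp$. For $x\in\mathcal H$, let $\Phi x$ list the
vectors $CU_\sigma M_vx$, where $v\sigma$ ranges over the nonempty prefixes of the
words of $T(n,\Gamma)$. The learner obtains $\Phi x_u$ from the queries
$\oAH(uv\sigma)$.

\begin{proposition}\label{prop:MMker}
We have $\ker\Phi=\N$ and $C\Pi=C$, and $\Pi$ commutes with $P_g$ and with every
$U_\sigma$.
\end{proposition}

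\begin{proof}
Let $\Phi x=0$ and $w\in T(n,\Gamma)$. We claim that $U_vx=M_vx\in\mathcal H$ for
every prefix $v$ of $w$. This holds for $v=\varepsilon$. If it holds for $v$ and
$v\sigma$ is a prefix, then $U_\sigma M_vx$ has no halting component, so it holds
for $v\sigma$. Thus $CU_wx=0$ for all $w\in T(n,\Gamma)$, and Theorem
\ref{thm:test} gives $x\in\N$. Conversely, if $x\in\N$, then $M_vx=U_vx$ for all
$v$, and so $\Phi x=0$. The remaining claims hold because $\N$ lies in
$\mathcal H$ and is invariant under the unitaries.
\end{proof}

So Proposition \ref{prop:lin} applies, over the alphabet $\Gamma$. Put
$\hat C_\sigma=[\oAH(u_1\sigma)\ \cdots\ \oAH(u_r\sigma)]$. Since
$CU_\sigma=CU_\sigma\Pi$, we get
\begin{equation}\label{eq:AH}
\hat C_\sigma=CU_\sigma S,\qquad\oAH(w\sigma)=\hat C_\sigma A_we_1 .
\end{equation}
This time conservation of probability determines the inner product.

\begin{proposition}\label{prop:gram}
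The matrix $S^\dagger S$ is the only Hermitian solution of the linear system
\begin{equation}\label{eq:lyap}
G=A_\sigma^\dagger GA_\sigma+\hat C_\sigma^\dagger\hat C_\sigma\qquad(\sigma\in\Gamma).
\end{equation}
\end{proposition}

\begin{proof}
Splitting $U_\sigma Sy$ into its going and halting parts gives
$\|Sy\|^2=\|SA_\sigma y\|^2+\|\hat C_\sigma y\|^2$. So $S^\dagger S$ is a solution.

Let $Y$ be the difference of two Hermitian solutions. Then $A_w^\dagger YA_w=Y$
for all $w$. Let $\mu$ be the maximum of $|y^\dagger Yy|$ subject to $\|Sy\|=1$,
and let $y$ attain it. Since $Sy\notin\N=\ker\Phi$, there is a word $v\sigma$ with
$CU_\sigma M_vSy\ne0$. Hence $y'=A_{v\sigma}y$ satisfies $\|Sy'\|<1$. But
$\mu=|y'^\dagger Yy'|\le\mu\|Sy'\|^2$. So $\mu=0$ and $Y=0$.
\end{proof}

\begin{algorithm}[ht]
\caption{Learning an MM-1QFA from $\oAH$}\label{alg:MM}
\begin{algorithmic}[1]
\State construct $T(n,\Gamma)$, run Algorithm \ref{alg:lin}, and form the matrices $\hat C_\sigma$
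\State if $r=0$, return identity matrices and any going state as the initial state
\State solve \eqref{eq:lyap} and factor $G=B^\dagger B$ with $B$ invertible
\State split $\C^Q=\C^r\oplus\C^{|Q_g|-r}\oplus\C^{Q_a\cup Q_r}$
\State put $V_\sigma(y,y',0)=(BA_\sigma B^{-1}y,\ y',\ \hat C_\sigma B^{-1}y)$ and extend $V_\sigma$ to a unitary
\State choose $z\in\C^{|Q_g|-r}$ with $\|z\|^2=1-G_{11}$
\State \Return the matrices $V_\sigma$ and the initial vector $(Be_1,z,0)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:MM}
Let the target be an MM-1QFA with $n$ states and arbitrary complex entries.
Algorithm \ref{alg:MM} is deterministic, uses only $\oAH$, and runs in time
polynomial in $n$ and $k$. It returns an equivalent MM-1QFA with the same sets
$Q_a$, $Q_r$ and $Q_g$.
\end{theorem}

\begin{proof}
If $r=0$, all halting amplitudes of the target vanish, and so do those of the
output. Let $r\ge1$. By Proposition \ref{prop:gram}, $G=S^\dagger S$ is positive
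definite. By \eqref{eq:lyap}, the map in step 5 is an isometry on $\C^{Q_g}$, so
Gram--Schmidt orthogonalization extends it to a unitary.

Step 6 is possible. Indeed, $G_{11}=\|\Pi\psi_0\|^2\le1$. If the inequality is
strict, then $\N\ne0$, and so $r\le|Q_g|-\dim\N<|Q_g|$.

By induction, the going part of the state of the hypothesis after reading $w$ is
$(BA_we_1,z,0)$. Its halting amplitudes on $w\sigma$ are therefore
$\hat C_\sigma A_we_1$, which equals $\oAH(w\sigma)$ by \eqref{eq:AH}. These
amplitudes determine the acceptance probabilities, so the two automata are
equivalent. The running time follows from Theorem \ref{thm:test} and Proposition
\ref{prop:lin}, since the remaining steps are linear algebra.
\end{proof}

\section{Concluding remarks}

Both basic models of one-way QFA can be learned deterministically and exactly
without seeing their full state. Accepting amplitudes suffice for MO-1QFA, and
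halting amplitudes suffice for MM-1QFA. This answers the question in
\cite{Qiu24} about oracles weaker than $\oAD$. Theorem \ref{thm:hard} gives a
conditional negative answer to the question about membership and equivalence
queries, when membership queries return acceptance probabilities and the
hypotheses must be QFA.

Several problems remain. The degree of the polynomial in Theorem \ref{thm:test} is
enormous, and an explicit test set of practical size would be valuable. We do not
know whether the bound $2n$ in Theorem \ref{thm:MO} can be lowered to $n$ in
polynomial time, or whether \eqref{eq:sdp} can be solved in polynomially many
unit-cost operations for arbitrary complex entries. Finally, the hard targets of
Theorem \ref{thm:hard} have many accepting states. We do not know whether an
MO-1QFA with one accepting state can be learned efficiently as a QFA from its
acceptance probabilities.

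\end{document}
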